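\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.6in}]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Identifying and Learning Diffusions Without Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion is sometimes observed only as an ordered sequence of states, with unknown gaps between the sampling times. Scalar diffusions can be identified from such data up to the unit of time. We settle the corresponding problem for smooth elliptic diffusions on closed manifolds, in every dimension and without reversibility. For an arbitrary unknown gap distribution, the law of two consecutive states determines the diffusion tensor up to one constant. It determines the whole generator up to that constant, for every gap distribution, exactly when the generator has no continuous symmetry. We also characterize the identifying power of the linear moment conditions of Hansen and Scheinkman. Their solution space is always finite-dimensional. It reduces to the multiples of the true generator, for every gap distribution, exactly when there is no second-order symmetry. On the torus, near any generator with this property, a convex quadratic program estimates $C^s$ coefficients at rate $n^{-s/(2s+4+d)}$ in dimension $d\ge2$. The guarantee is uniform over all unknown schedules with gaps in a fixed compact interval, and the rate is optimal even when the times are known.
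\end{abstract}

\section{Introduction}

Learning the generator of a stochastic differential equation from a sampled trajectory is a basic task in data-driven modeling \citep{williams,kostic}. Likelihoods, finite differences, and matrix logarithms all use the time that elapses between observations. This time is unavailable when timestamps are lost, or when the system runs on an internal clock that the observer cannot read \citep{conley}.

Even with known, equally spaced times, different linear systems can have the same sampled law. This is the aliasing problem \citep{phillips,hansensargent}. In the nonparametric setting, \citet{ghr} obtain minimax rates for scalar diffusions at a fixed lag, and \citet{chorowski} extend them to observed random times. In higher dimensions, \citet{nickl} proves injectivity and consistency for a reversible reflected diffusion with a scalar diffusivity and a known lag. \citet{alberti} obtain algebraic rates for that model on general smooth convex domains.

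Less is known when the times are hidden. \citet{hs} derive moment conditions from the fact that the generator commutes with the transition operator. These conditions do not involve the lag. \citet{hst} recover a scalar diffusion from its stationary density and one eigenpair, where the eigenvalue only fixes the unit of time. \citet{conley} fit scalar diffusions with an unobserved clock, and \citet{aitsahalia} quantify the cost of unobserved gaps in parametric scalar models. To our knowledge, it has remained open what the data, or the moment conditions, identify for a general multivariate diffusion.

\paragraph{Problem of interest}
Let $L$ be the generator and $\nu$ the law of a gap. Consecutive observations reveal the operator
\[
Q=\int_0^\infty e^{tL}\,\nu(dt).
\]
Neither $L$ nor $\nu$ is known. Multiplying $L$ by a constant and dividing the gaps by the same constant leaves $Q$ unchanged. We ask whether this is the only ambiguity, and whether $L$ can be learned without estimating the gaps.

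Each eigenvalue $\lambda$ of $L$ appears in $Q$ only through the unknown function $\varphi(\lambda)=\int e^{t\lambda}\nu(dt)$. For a reversible diffusion the spectrum is real and $\varphi$ is increasing, so $Q$ retains the eigenspaces and their order. A weighted-solenoidal component of the drift leaves the stationary density unchanged but can move eigenvalues off the real axis. There $\varphi$ can reorder them, merge them, or send them to zero. We show that, along suitable scales, only a vanishing fraction of the spectrum is displaced appreciably in this order. The remaining part determines the diffusion tensor.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{Exact characterization of the moment conditions.} The diffusion tensor of every solution of the Hansen--Scheinkman conditions is a Killing tensor of the true diffusion metric. This gives a dimension bound and an exact criterion for identification up to scale under all gap laws (Theorem~\ref{thm:moments}).
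\item \textbf{Identification without timestamps.} Two models with the same $Q$ have proportional diffusion tensors, whatever their two gap laws are. Their generators are proportional unless there is a continuous symmetry, and this exception is necessary (Theorem~\ref{thm:law}).
\item \textbf{Optimal estimation by a convex program.} A regression followed by a quadratic program attains the minimax rate uniformly over unknown schedules (Theorem~\ref{thm:rate}). It allows a full diffusion matrix and a non-gradient drift.
\end{itemize}

\section{Preliminaries on sampled diffusions}

\subsection{Generators and the weighted decomposition}

Let $M$ be a compact connected smooth manifold of dimension $d\ge1$ without boundary. Let $\mathcal D$ be the space of real differential operators of order at most two that have smooth coefficients and annihilate constants. In coordinates, $D=\alpha:\nabla^2+\beta\cdot\nabla$ with $\alpha$ symmetric. We identify a vector field $w$ with the operator $w\cdot\nabla$.

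A \emph{generator} is an operator $L=a:\nabla^2+b\cdot\nabla$ in $\mathcal D$ whose diffusion tensor $a$ is positive definite. It corresponds to $dY_t=b(Y_t)\,dt+\sqrt{2a(Y_t)}\,dW_t$. Write $P_t=e^{tL}$, and let $\pi$ be the smooth positive stationary density. Until Section~\ref{sec:estimation}, inner products, adjoints, and orthogonal projections refer to complex $L^2(\pi)$.

The generator has the classical decomposition (see, e.g., \citealp{ma})
\begin{equation}\label{eq:hodge}
L=A+v,\qquad Af=\pi^{-1}\nabla\cdot(\pi a\nabla f),\qquad \nabla\cdot(\pi v)=0.
\end{equation}
The operator $A$ is self-adjoint, and the weighted-solenoidal field $v$ is skew-symmetric. Fix $\kappa\ge1$ with $v^\top a^{-1}v\le\kappa^2$. Then
\begin{equation}\label{eq:energy}
\re\langle Lu,u\rangle=\langle Au,u\rangle,\qquad
\|v\cdot\nabla u\|^2\le\kappa^2\langle-Au,u\rangle .
\end{equation}
Hence the numerical range and the discrete spectrum of $L$ lie in the parabola
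\[
\mathcal P=\{-r+iy:\ r\ge0,\ |y|\le\kappa\sqrt r\}.
\]
We call $r$ the \emph{decay rate} of the eigenvalue $-r+iy$. Eigenvalues are counted with algebraic multiplicity. The generalized eigenspaces $\mathcal E_\lambda$ are finite-dimensional and consist of smooth functions.

\subsection{Sampling with an unknown clock}

A \emph{gap law} is any probability measure $\nu$ on $(0,\infty)$. Let $X_0=Y_0\sim\pi$ and $X_1=Y_\tau$, where $\tau\sim\nu$ is independent of $Y$. The law of $(X_0,X_1)$ determines, and is determined by,
\[
Q=Q_{L,\nu}=\int P_t\,\nu(dt).
\]
This operator is compact. By Eq.~\eqref{eq:energy} and the Poincar\'e inequality, it is a strict contraction on mean-zero functions, so it determines $\pi$. It preserves $C^\infty(M)$ because $\|(1-L)^j\cdot\|$ is an equivalent norm on the Sobolev space $H^{2j}$.

For $\re\lambda\le0$ and $r>0$, define
\[
\varphi(\lambda)=\int e^{t\lambda}\,\nu(dt),\qquad \psi(r)=-\log\varphi(-r),\qquad m(r)=\psi'(r).
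\]
The number $m(r)$ is the mean of the tilted law $\nu_r(dt)\propto e^{-rt}\nu(dt)$. It is positive and nonincreasing in $r$. Since $\nu$ has no atom at zero, $\psi(r)\to\infty$.

The generalized eigenspace of $Q$ at $q\ne0$ is
\begin{equation}\label{eq:roots}
\bigoplus_{\varphi(\lambda)=q}\mathcal E_\lambda .
\end{equation}
Indeed, that eigenspace is finite-dimensional and invariant under every $P_t$, so it splits into generalized eigenspaces of $L$. On $\mathcal E_\lambda$, the only eigenvalue of $Q$ is $\varphi(\lambda)$.

\subsection{Symbols and spectral asymptotics}

Write $H_a(x,\xi)=\xi^\top a(x)\xi$ on $T^*M$, and let $\{\cdot,\cdot\}$ be the Poisson bracket. For a differential operator $S$ of order at most $k$, let $\sigma_k(S)$ be its principal symbol. Thus $\sigma_2(L)=-H_a$. The symbol of a commutator is $-i$ times the Poisson bracket of the symbols.

Let $E_R$ be the spectral projection of $-A$ on $[0,R]$. Let $N_L(R)$ count the eigenvalues of $L$ with decay rate at most $R$, and put $c_L=(2\pi)^{-d}\operatorname{vol}\{H_a\le1\}$. We use three classical results, valid as $R\to\infty$:
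\begin{align}
\rank E_R&=c_LR^{d/2}+O(R^{(d-1)/2}),\label{eq:weyl}\\
N_L(R)&=(1+o(1))\,c_LR^{d/2},\label{eq:keldysh}\\
R^{-(d+k)/2}\tr(E_RSE_R)&\longrightarrow(2\pi)^{-d}\int_{H_a\le1}\sigma_k(S)\,dx\,d\xi .\label{eq:localweyl}
\end{align}
The first is the sharp Weyl law \citep{hormander}. The second is Keldysh's theorem for the relatively compact perturbation $v$ of $A$ \citep[Section~V.11]{gk}. The third is the local Weyl law \citep[Chapter~15]{zworski}.

\section{Spectral subspaces under an unknown clock}\label{sec:balls}

We first extract from $Q$ a sequence of subspaces whose asymptotic shape does not depend on the clock. Let $R_n\to\infty$. We call finite-dimensional $L$-invariant spaces $V_n\subset C^\infty(M)$ \emph{spectral balls for $L$ at levels $R_n$} if
\begin{enumerate}[label=(\alph*)]
\item every eigenvalue of $L|_{V_n}$ has decay rate at most $(1+o(1))R_n$, and
\item $\dim V_n=(1+o(1))\,c_LR_n^{d/2}$.
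\end{enumerate}

\begin{proposition}[Common spectral balls]\label{prop:balls}
Suppose $Q_{L,\nu}=Q_{\tilde L,\tilde\nu}=Q$ and $c_L=c_{\tilde L}$. There are spaces $V_n$, each a finite sum of generalized eigenspaces of $Q$ at nonzero eigenvalues, that are spectral balls for both $L$ and $\tilde L$ at the same levels.
\end{proposition}

The proof compares two counts. The gap law can distort $|\varphi|$ appreciably on only $o(\sqrt R)$ windows of decay rates in $[\varepsilon R,R]$, each of width $O(\sqrt R)$. By Eq.~\eqref{eq:weyl}, each window holds $O(R^{(d-1)/2})$ eigenvalues of $-A$. Equation~\eqref{eq:energy} transfers the resulting bound $o(R^{d/2})$ from $A$ to $L$.

\begin{proposition}[Trace formula]\label{prop:trace}
Let $V_n$ be spectral balls for $L$ at levels $R_n$, with orthogonal projections $\Pi_n$. For every differential operator $S$ of order at most $k$ with smooth coefficients,
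\begin{equation}\label{eq:trace}
R_n^{-(d+k)/2}\tr(\Pi_nS\Pi_n)\longrightarrow(2\pi)^{-d}\int_{H_a\le1}\sigma_k(S)\,dx\,d\xi .
\end{equation}
\end{proposition}

The limit involves neither the drift nor the gap law. Both propositions are proved in Appendix~\ref{app:balls}.

\section{What the moment conditions identify}\label{sec:moments}

For a candidate $D\in\mathcal D$, the conditions of \citet{hs} are
\begin{equation}\label{eq:hs}
\E[Df(X_0)]=0,\qquad \E[Df(X_1)\,g(X_0)]=\E[f(X_1)\,D^*g(X_0)]
\end{equation}
for all smooth $f$ and $g$. The second condition says that $QD=DQ$. It implies the first, because it gives $\E[D(Q-1)f(X_0)]=0$ and $Q-1$ is invertible on smooth mean-zero functions. The solution space is therefore
\[
\mathcal C(Q)=\{D\in\mathcal D:\ DQ=QD\text{ on }C^\infty(M)\}.
\]
It always contains $\R L$.

\paragraph{Symmetries.}
A symmetric tensor $\alpha$ is a \emph{Killing tensor} of the metric $a^{-1}$ if $\{H_a,H_\alpha\}=0$. A vector field $w$ is a \emph{Killing field} if $\{H_a,w\cdot\xi\}=0$. These spaces have dimensions at most $d(d+1)^2(d+2)/12$ and $d(d+1)/2$, respectively \citep{thompson}.

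A \emph{continuous symmetry} of $L$ is a nonzero smooth real vector field $w$ with $[L,w]=0$. A \emph{second-order symmetry} is an operator $D\in\mathcal D+i\mathcal D$, outside $\C L$, with
\[
[L,D]=i\omega D\quad\text{for some }\omega\in\R .
\]
Every continuous symmetry is a second-order symmetry. Neither notion refers to the clock.

\begin{theorem}[Identification by the moment conditions]\label{thm:moments}
Let $L$ be a generator.

\textit{(i) Structure of the solutions.} For every gap law $\nu$ and every $D\in\mathcal C(Q_{L,\nu})$, the second-order coefficient of $D$ is a Killing tensor. Every vector field in $\mathcal C(Q_{L,\nu})$ is a Killing field. Consequently,
\[
\dim\mathcal C(Q_{L,\nu})\le\frac{d(d+1)^2(d+2)}{12}+\frac{d(d+1)}2 .
\]

\textit{(ii) Exact criterion.} The equality $\mathcal C(Q_{L,\nu})=\R L$ holds for every gap law $\nu$ if and only if $L$ has no second-order symmetry.
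\end{theorem}

For operators that commute with $L$ itself, the Killing equation is a classical symbol computation \citep{carter}. That computation is unavailable here, since $Q$ may be a smoothing operator and $D$ need not commute with $L$. We use instead that the trace of $[D,[L,D]]$ vanishes on the spaces of Proposition~\ref{prop:balls}. By Eq.~\eqref{eq:trace}, its normalized limit is a nonzero multiple of $\int\{H_a,H_\alpha\}^2e^{-H_a}$.

\begin{proposition}[Sufficient conditions]\label{prop:examples}
Let $d\ge2$. The generator $L$ has no second-order symmetry in either of the following cases.

\textit{(i)} The only Killing tensors are the constant multiples of $a$. The drift is arbitrary.

\textit{(ii)} The manifold is $\mathbb T^d=\R^d/\mathbb Z^d$ and $a$ is constant. There are $d+1$ frequencies $k\in\mathbb Z^d$, any $d$ of them linearly independent, at which the Fourier coefficient $b_k$ is not a complex multiple of $ak$.
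\end{proposition}

Condition~(i) holds for a $C^\infty$-dense set of diffusion tensors \citep{km}. Condition~(ii) asks that the non-gradient part of the drift have $d+1$ Fourier modes in general position. For each constant $a$, it holds on an open dense set of drifts. Proofs are given in Appendix~\ref{app:moments}.

\section{What the law of the observations identifies}\label{sec:law}

Equality of transition operators is stronger than commutation. It removes every ambiguity in the diffusion tensor other than its scale.

\begin{theorem}[Identification without timestamps]\label{thm:law}
Let $L$ be a generator.

\textit{(i) The diffusion tensor.} If $Q_{L,\nu}=Q_{\tilde L,\tilde\nu}$ for a generator $\tilde L$ and gap laws $\nu,\tilde\nu$, then
\[
\tilde L=cL+w
\]
for a constant $c>0$ and a Killing field $w$. In particular, $\tilde a=ca$.

\textit{(ii) The drift.} If $L$ has no continuous symmetry, then $w=0$ in part~(i).

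\textit{(iii) Necessity.} If $L$ has a continuous symmetry, then for every $T>0$ there is a vector field $w\neq0$ with $Q_{L+w,\delta_T}=Q_{L,\delta_T}$.
\end{theorem}

The gap laws need no moments, densities, or support restrictions. The aliasing problem is the special case in which both are the same point mass.

The criteria in the two theorems differ. Consider two independent diffusions on the circle with unit diffusion coefficients and nonconstant drifts, so that $L=L_1+L_2$. Every $c_1L_1+c_2L_2$ satisfies the moment conditions. However, $L$ has no continuous symmetry, so the observations determine the relative speed of the two coordinates.

\begin{corollary}[Recovery of the gap law]\label{cor:clock}
In the setting of Theorem~\ref{thm:law}(ii), suppose that $d\ge2$ and that the eigenvalues of $L$ have bounded multiplicities. Then $\tilde\nu$ is the law of $\tau/c$ for $\tau\sim\nu$.
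\end{corollary}

Proofs are given in Appendix~\ref{app:law}.

\section{Estimation from an ordered trajectory}\label{sec:estimation}

Let $M=\mathbb T^d$ with $d\ge2$. We observe $X_i=Y_{t_i}$ for $i=0,\dots,n$, where $Y$ is stationary. The schedule $\mathbf t=(t_i)$ is unknown and arbitrary, subject to
\begin{equation}\label{eq:schedule}
0<\tau_-\le t_i-t_{i-1}\le\tau_+<\infty .
\end{equation}
Random schedules independent of $Y$ are covered by conditioning.

\paragraph{Parameter class.}
For a coefficient field $\theta=(\alpha,\beta)$, write $D_\theta=\alpha:\nabla^2+\beta\cdot\nabla$, and let $\theta_L=(a,b)$. We fix the unit of time by requiring $\int\tr a\,dx=d$. Let $s>2$ be a non-integer, let $L_*$ be a smooth normalized generator, and let $B>\|\theta_{L_*}\|_{C^s}$. We now allow finitely smooth coefficients and set
\[
\mathcal L_\delta=\Big\{L:\ \|\theta_L\|_{C^s}\le B,\ \ \|\theta_L-\theta_{L_*}\|_\infty\le\delta,\ \ \int\tr a\,dx=d\Big\}.
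\]
The radius $\delta$ is always small enough that the class is uniformly elliptic. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

\paragraph{The estimator.}
Let $(e_k)_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis, write $|k|=\max_j|k_j|$, and let $\mathcal T_K=\operatorname{span}\{e_k:|k|\le K\}$. Take $K=\lceil n^{1/(2s+4+d)}\rceil$. For $g\in\mathcal T_{2K}$, define
\[
\hat Qg=\mathop{\rm arg\,min}_{u\in\mathcal T_K}\sum_{i=1}^n\big(g(X_i)-u(X_{i-1})\big)^2 .
\]
This is the regression used in extended dynamic mode decomposition \citep{williams}. Let $\Theta_K$ consist of the fields $\theta$ with $\int\tr\alpha\,dx=d$ whose entries lie in $\mathcal T_K$ and are bounded in absolute value by $B+1$ on the grid $(8K)^{-1}\mathbb Z^d$. Define
\begin{equation}\label{eq:estimator}
\hat\theta=\mathop{\rm arg\,min}_{\theta\in\Theta_K}\ \sum_{|k|\le K}2^{-|k|}\big\|D_\theta\hat Qe_k-\hat QD_\theta e_k\big\|_2^2 .
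\end{equation}
In both problems we select the minimizer of least norm. Problem~\eqref{eq:estimator} is a convex quadratic program with $O(K^d)$ variables and linear constraints. It uses only the ordered states, $s$, and $B$.

\begin{theorem}[Minimax rate without timestamps]\label{thm:rate}
Suppose $L_*$ has no second-order symmetry. There are $\delta,c,C>0$ such that the following statements hold for all sufficiently large $n$.

\textit{(i) Unknown schedules.} With $\mathbf t$ ranging over all schedules satisfying Eq.~\eqref{eq:schedule},
\[
\sup_{L\in\mathcal L_\delta}\ \sup_{\mathbf t}\ \E\|\hat\theta-\theta_L\|_2^2\le Cn^{-2s/(2s+4+d)} .
\]

\textit{(ii) Lower bound with known times.} For the schedule $t_i=i\tau_-$ and every estimator $\check\theta$,
\[
\sup_{L\in\mathcal L_\delta}\E\|\check\theta-\theta_L\|_2^2\ge cn^{-2s/(2s+4+d)} .
\]
\end{theorem}

Losing the timestamps therefore costs at most a constant factor in the risk for the normalized generator. The regression estimates $Q_{L,\nu}$, where $\nu$ is the empirical law of the gaps. These empirical laws can approach any law on $[\tau_-,\tau_+]$, so the uniform bound uses Theorem~\ref{thm:moments} for every such law, including those that merge or annihilate eigenvalues. The proof is given in Appendix~\ref{app:estimation}.

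\section{Discussion}

On a closed manifold, ordered observations determine an elliptic diffusion up to the unit of time, apart from an obstruction caused by continuous symmetries. In the absence of second-order symmetries, linear moment conditions already suffice.

The compactness assumption cannot simply be dropped, as an example in the manner of \citet{hansensargent} shows. On $\R^2$, let $S$ be trace-free with determinant $(2\pi/T)^2$ and a small symmetric part. Take $b(x)=(S-I)x$ and $a=I-(S+S^\top)/2$. Every such model has the lag-$T$ transition law $\mathcal N(e^{-T}x,(1-e^{-2T})I)$, although the tensors $a$ are not all proportional.

Our results also require a clock that is independent of the path. The constants in Theorem~\ref{thm:rate} come from a compactness argument, and we do not control their dependence on the dimension. We leave open the optimal rate for generators that have a second-order symmetry but no continuous symmetry.

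\appendix

\section{Proofs for Section~\ref{sec:balls}}\label{app:balls}

\subsection{Three auxiliary estimates}

The first lemma shows that Schur vectors of $L$ are, on average, approximate eigenvectors of $A$. Its first bound adapts the matrix argument of \citet{kahan}.

\begin{lemma}[Schur vectors]\label{lem:schur}
Let $V\subset C^\infty(M)$ be $L$-invariant. Let $u_1,\dots,u_N$ be an orthonormal basis in which $L|_V$ is upper triangular, with diagonal entries $\lambda_j=-r_j+iy_j$. If $R\ge1$ and all $r_j\le R$, then
\[
\sum_j\|(A+r_j)u_j\|^2\le6\kappa^2NR,\qquad
\sum_j\|u_j\|_{H^k}^2\le C_kNR^k\quad(k=0,1,2,\dots).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:energy}, $\langle-Au_j,u_j\rangle=r_j$ and $\sum_j\|v\cdot\nabla u_j\|^2\le\kappa^2NR$. Let $U$ be the matrix of $L|_V$. The compression of $v$ to $V$ has matrix $(U-U^*)/2$. Therefore
\[
\sum_j\|(L+r_j)u_j\|^2=\sum_jy_j^2+\sum_{i<j}|U_{ij}|^2\le2\Big\|\frac{U-U^*}2\Big\|_{\HS}^2\le2\kappa^2NR .
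\]
Since $A+r_j=(L+r_j)-v$, the first bound follows.

The operator $(-L)^k$ has principal symbol $H_a^k$. G\aa rding's inequality gives
\[
\|u_j\|_{H^k}^2\le C\re\langle(-L)^ku_j,u_j\rangle+C=C\re\big[(-\lambda_j)^k\big]+C .
\]
As $\lambda_j\in\mathcal P$, we have $|\lambda_j|\le2\kappa R$, which proves the second bound.
\end{proof}

\begin{lemma}[Few eigenvalues lie in few windows]\label{lem:windows}
For a sequence $R\to\infty$, let $I_R\subset[0,R]$ be a union of $o(\sqrt R)$ intervals of length $O(\sqrt R)$. Then $o(R^{d/2})$ eigenvalues of $L$ have their decay rate in $I_R$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:schur} to the sum of the $\mathcal E_\lambda$ with decay rate at most $R$. Fix $\Lambda>0$, and let $E'$ be the spectral projection of $-A$ on the $\Lambda\sqrt R$-neighborhood of $I_R$. Equation~\eqref{eq:weyl} gives
\[
\rank E'=o(\sqrt R)\,O_\Lambda(R^{(d-1)/2})=o(R^{d/2}).
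\]
If $r_j\in I_R$, then
\[
1=\|E'u_j\|^2+\|(1-E')u_j\|^2\le\|E'u_j\|^2+\frac{\|(A+r_j)u_j\|^2}{\Lambda^2R}.
\]
The number of such $j$ is thus at most $\rank E'+6\kappa^2N_L(R)/\Lambda^2$. Use Eq.~\eqref{eq:keldysh}, and let first $R$ and then $\Lambda$ tend to infinity.
\end{proof}

\begin{lemma}[The Laplace transform near the real axis]\label{lem:laplace}
Let $0<h<r$ and $\eta=h\,(m(r-h)-m(r+h))$.

\textit{(i)} If $\eta\le1/4$ and $|y|\le h$, then $-\log|\varphi(-r+iy)|\le\psi(r)+\eta$.

\textit{(ii)} The function $\varphi$ has at most $\eta$ zeros, counted with multiplicity, in $|\lambda+r|\le h/3$.
\end{lemma}

\begin{proof}
Let $\tau,\tau'$ be independent with law $\nu_r$, and put
\[
g(z)=\E e^{z(\tau-m(r))}=e^{-zm(r)}\varphi(-r+z)/\varphi(-r).
\]
Since $\psi'=m$ is nonincreasing,
\[
\E\cosh\big(h(\tau-\tau')\big)=g(h)g(-h)=e^{2\psi(r)-\psi(r-h)-\psi(r+h)}\le e^\eta .
\]
For $|y|\le h$ and real $x$, we have $\cos(yx)+\cosh(hx)\ge2$. Hence
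\[
|g(iy)|^2=\E\cos\big(y(\tau-\tau')\big)\ge2-e^\eta .
\]
For $0\le\eta\le1/4$ the last expression is at least $e^{-2\eta}$, proving (i).

Jensen's inequality gives $g(\pm h)\ge1$, so each of these values is at most $e^\eta$. By convexity, $|g(z)|\le g(\re z)\le e^\eta$ for $|z|\le h$. Since $g(0)=1$, Jensen's formula bounds the number of zeros in $|z|\le h/3$ by $\eta/\log3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balls}}

\begin{proof}
Tildes denote the quantities of the second model. Take $\kappa$ valid for both models.

\textit{Step 1: Choose the scales.}
Put $\bar m=m+\tilde m$. Since $\psi(r)\to\infty$, the function $\bar m$ is not integrable on $[1,\infty)$, so $r^2\bar m(r)$ is unbounded. Let $R=R_n$ maximize it over $[1,n]$. Then $R\to\infty$ and
\begin{equation}\label{eq:record}
\bar m(r)\le(R/r)^2\,\bar m(R)\qquad(1\le r\le R).
\end{equation}
The conclusion is symmetric in the two models. After passing to a subsequence, we may therefore assume $m(R)\ge\bar m(R)/2$. Set
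\[
\eta_*=\min\{1/4,\ \sqrt R\,\bar m(R)\}.
\]
For fixed $0<\gamma<\gamma'<1$ and large $n$,
\begin{equation}\label{eq:slack}
\psi(\gamma'R)-\psi(\gamma R)\ge(\gamma'-\gamma)R\,m(R)>\eta_* .
\end{equation}

\textit{Step 2: Most eigenvalues keep their position.}
We claim that, in each model, all but $o(R^{d/2})$ of the eigenvalues $\lambda$ with decay rate $r\le R$ satisfy
\begin{equation}\label{eq:most}
\psi(r)\le-\log|\varphi(\lambda)|\le\psi(r)+\eta_* .
\end{equation}
The left inequality holds for every eigenvalue. The following argument for the right inequality uses only $m\le\bar m$, so it applies to both models.

Fix $\varepsilon\in(0,1)$, put $h=\kappa\sqrt R$, and cover $[\varepsilon R,R]$ by the intervals $[x_j,x_j+h]$ with $x_j=\varepsilon R+jh$. On the $j$th interval, the quantity $\eta$ of Lemma~\ref{lem:laplace} is at most
\[
\eta_j=h\,\big(m(x_j-h)-m(x_j+2h)\big).
\]
For large $n$, telescoping gives $\sum_j\eta_j\le3h\Delta$, where $\Delta=m(\varepsilon R/2)-m(\infty)$. We have $\Delta\to0$, and Eq.~\eqref{eq:record} gives $\Delta\le4\varepsilon^{-2}\bar m(R)$. The number of intervals with $\eta_j>\eta_*$ is therefore at most
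\[
3h\Delta/\eta_*\le3h\big(4\Delta+4\varepsilon^{-2}R^{-1/2}\big)=o(\sqrt R).
\]
By Lemma~\ref{lem:windows}, they contain the decay rates of $o(R^{d/2})$ of the eigenvalues under consideration. On the other intervals, Lemma~\ref{lem:laplace}(i) gives Eq.~\eqref{eq:most}, because $|\operatorname{Im}\lambda|\le h$. At most $(c_L+o(1))(\varepsilon R)^{d/2}$ eigenvalues have decay rate below $\varepsilon R$. Letting $\varepsilon\to0$ proves the claim.

\textit{Step 3: A spectral ball for the first model.}
Let $n_Q(z)$ count the eigenvalues $q$ of $Q$ with $-\log|q|\le z$. Equations~\eqref{eq:roots}, \eqref{eq:slack}, and \eqref{eq:most} give
\[
N_L(\gamma R)-o(R^{d/2})\le n_Q(\psi(\gamma'R))\le N_L(\gamma'R)\qquad(0<\gamma<\gamma'<1).
\]
Consequently, for every fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:count}
n_Q(\psi(\gamma R))=(1+o(1))\,c_L(\gamma R)^{d/2}.
\end{equation}
Let $V_n$ be the sum of the generalized eigenspaces of $Q$ with $-\log|q|\le\psi(R/2)$. It is invariant under $L$ and $\tilde L$. By the left inequality in Eq.~\eqref{eq:most}, all decay rates of $L|_{V_n}$ are at most $R/2$. Together with Eq.~\eqref{eq:count}, this shows that the $V_n$ are spectral balls for $L$ at levels $R/2$.

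\textit{Step 4: The second model.}
The dimension condition also holds for $\tilde L$, since $c_{\tilde L}=c_L$. Fix $\varepsilon\in(0,1/4)$. Suppose that $\tilde L|_{V_n}$ has a decay rate above $(1/2+2\varepsilon)R$ for infinitely many $n$. For these $n$, we have $\tilde\psi((1/2+2\varepsilon)R)\le\psi(R/2)$. Applying Eq.~\eqref{eq:most} to the second model and then using Eq.~\eqref{eq:slack} gives
\[
N_{\tilde L}\big((\tfrac12+2\varepsilon)R\big)-o(R^{d/2})\le n_Q\big(\psi(R/2)+\eta_*\big)\le n_Q\big(\psi((\tfrac12+\varepsilon)R)\big).
\]
This contradicts Eqs.~\eqref{eq:keldysh} and \eqref{eq:count}. Hence the $V_n$ are also spectral balls for $\tilde L$ at levels $R/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trace}}

\begin{proof}
Drop the index $n$, and let $(u_j)$ be a Schur basis of $V$. For fixed $\varepsilon>0$ and large $n$, all its decay rates are at most $(1+\varepsilon/2)R$. Lemma~\ref{lem:schur} gives
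\[
\|(1-E_{(1+\varepsilon)R})\Pi\|_{\HS}^2\le\frac4{\varepsilon^2R^2}\sum_j\|(A+r_j)u_j\|^2=o(R^{d/2}).
\]
It follows that
\[
\tr(\Pi E_R)\ge\dim V-\rank(E_{(1+\varepsilon)R}-E_R)-o(R^{d/2}).
\]
Using Eq.~\eqref{eq:weyl} and letting $\varepsilon\to0$, we obtain
\[
\|\Pi-E_R\|_{\HS}^2=\dim V+\rank E_R-2\tr(\Pi E_R)=o(R^{d/2}).
\]
The second bound of Lemma~\ref{lem:schur} gives $\|S\Pi\|_{\HS}^2=O(R^{d/2+k})$. The same bound, applied to the generator $A$, gives $\|S^*E_R\|_{\HS}^2=O(R^{d/2+k})$. Since
\[
\Pi S\Pi-E_RSE_R=(\Pi-E_R)S\Pi+E_RS(\Pi-E_R),
\]
the Cauchy--Schwarz inequality shows that the two traces differ by $o(R^{(d+k)/2})$. Equation~\eqref{eq:localweyl} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:moments}}\label{app:moments}

\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Fix $\nu$, write $Q=Q_{L,\nu}$, and apply Proposition~\ref{prop:balls} with two copies of this model. Every differential operator that commutes with $Q$ preserves the resulting spaces $V_n$. The commutator of two such operators thus has zero trace on each $V_n$.

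\textit{(i) Structure of the solutions.}
Let $D\in\mathcal C(Q)$ have second-order coefficient $\alpha$, and put $F=\{H_a,H_\alpha\}$. The operator $[D,[L,D]]$ has order at most four and symbol $\{H_\alpha,F\}$. Proposition~\ref{prop:trace} gives
\[
\int_{H_a\le1}\{H_\alpha,F\}\,dx\,d\xi=0 .
\]
The integrand is homogeneous in $\xi$. By polar coordinates, its integral against $e^{-H_a}$ over $T^*M$ is a positive multiple of this integral. Hamiltonian vector fields are divergence-free, so integration by parts gives
\[
0=\int\{H_\alpha,F\}\,e^{-H_a}=\int F\,\{H_\alpha,H_a\}\,e^{-H_a}=-\int F^2e^{-H_a}.
\]
Hence $F=0$, and $\alpha$ is a Killing tensor.

If a vector field $w$ lies in $\mathcal C(Q)$, then so does the operator $w^2$. Thus $2(w\cdot\xi)\{H_a,w\cdot\xi\}=0$. As both factors are polynomials in $\xi$, the bracket vanishes wherever $w(x)\ne0$. By continuity it vanishes on the support of $w$, and it vanishes trivially elsewhere. So $w$ is a Killing field. The dimension bound follows by considering the kernel and range of $D\mapsto\alpha$.

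\textit{(ii) Exact criterion.}
For $D\in\mathcal C(Q)$, part~(i) shows that the third-order symbol of $[L,D]$ vanishes. Hence $[L,D]\in\mathcal C(Q)$.

Suppose $\mathcal C(Q)\ne\R L$. The map $D\mapsto[L,D]$ then has an eigenvector in the nonzero finite-dimensional space $(\mathcal C(Q)+i\,\mathcal C(Q))/\C L$. That is,
\[
[L,D]=\zeta D+cL\qquad\text{for some }D\notin\C L\text{ and }\zeta,c\in\C .
\]
If $\zeta\ne0$, replacing $D$ by $D+(c/\zeta)L$ makes $c=0$. If $\zeta=0$, taking traces on $V_n$ gives $c\tr(L|_{V_n})=0$. Equation~\eqref{eq:trace} shows that this trace is nonzero for large $n$, so again $c=0$.

Let $\bar D$ be the operator with conjugate coefficients. It commutes with $Q$, and
\[
[L,D\bar D]=2(\re\zeta)\,D\bar D .
\]
If $D$ has order $k\in\{1,2\}$, then $\sigma_{2k}(D\bar D)=(-1)^k|\sigma_k(D)|^2$. By Eq.~\eqref{eq:trace}, the trace of $D\bar D$ on $V_n$ is nonzero for large $n$. The commutator has zero trace, so $\re\zeta=0$. Thus $D$ is a second-order symmetry.

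Conversely, let $D$ be a second-order symmetry. For smooth $f$, both $P_tDf$ and $e^{i\omega t}DP_tf$ solve $\partial_tu=Lu$ with initial value $Df$, so they agree. Choose $T>0$ with $e^{i\omega T}=1$. The real and imaginary parts of $D$ then lie in $\mathcal C(Q_{L,\delta_T})$, and at least one of them is outside $\R L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
(i) Let $D\in\mathcal C(Q_{L,\nu})$. By Theorem~\ref{thm:moments}(i), $D=cL+w$ with $w$ a Killing field. The Killing tensor $ww^\top$ has rank at most one and is a multiple of $a$. Since $d\ge2$, it vanishes. Thus $\mathcal C(Q_{L,\nu})=\R L$ for every $\nu$, and Theorem~\ref{thm:moments}(ii) applies.

(ii) Suppose $[L,D]=i\omega D$. The third-order terms give $\{H_a,H_\alpha\}=0$, so $H_\alpha(x+ta\xi,\xi)$ does not depend on $t$. For a dense set of $\xi$ these lines are dense in the torus. Hence $\alpha$ is constant. The second-order terms then give
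\[
2(a\xi\cdot\nabla)(\beta\cdot\xi)-2(\alpha\xi\cdot\nabla)(b\cdot\xi)=i\omega\,\xi^\top\alpha\xi .
\]
The zeroth Fourier coefficient yields $\omega\alpha=0$. For $k\ne0$, we obtain
\begin{equation}\label{eq:fourier}
(ak\cdot\xi)(\beta_k\cdot\xi)=(\alpha k\cdot\xi)(b_k\cdot\xi).
\end{equation}
At each of the $d+1$ given frequencies, unique factorization of polynomials implies that $\alpha k$ is a multiple of $ak$. A matrix with $d+1$ eigenvectors in general position is scalar, so $\alpha=ca$.

Equation~\eqref{eq:fourier} now shows that $w=\beta-cb$ is constant. Since $\omega c=0$, the remaining equation is $-(w\cdot\nabla)b=i\omega w$. Its nonzero Fourier modes give $(w\cdot k)b_k=0$. The given frequencies span $\R^d$ and have $b_k\ne0$, so $w=0$ and $D=cL$.
\end{proof}

\section{Proofs for Section~\ref{sec:law}}\label{app:law}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
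\textit{(i) The diffusion tensor.}
Rescale $\tilde L$ and its gaps so that $c_{\tilde L}=c_L$. This does not change $Q$, and it remains to prove the assertion with $c=1$. The two models have the same stationary density, so the spaces of Proposition~\ref{prop:balls} have the same orthogonal projections in both. Proposition~\ref{prop:trace} gives
\[
\int_{H_a\le1}\sigma_k(S)=\int_{H_{\tilde a}\le1}\sigma_k(S)
\]
for every differential operator $S$ of order at most $k$. Taking $k=0$ shows that the two ellipsoids in each cotangent space have equal volume. Taking $k=2$ shows that they have equal second moments. The normalized second moment of $\{\xi^\top a\xi\le1\}$ is $a^{-1}/(d+2)$, so $a=\tilde a$.

The difference $w=\tilde L-L$ is therefore a vector field. It commutes with $Q$, so it is a Killing field by Theorem~\ref{thm:moments}(i).

\textit{(ii) The drift.}
Let $\mathfrak g$ be the finite-dimensional Lie algebra of vector fields in $\mathcal C(Q)$. We show that $L$ has a continuous symmetry if $\mathfrak g\ne0$.

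Write $L=\Delta_a+z$, where $\Delta_a$ is the Laplace--Beltrami operator of $a^{-1}$ and $z$ is a vector field. Killing fields commute with $\Delta_a$, so $[z,w]=[L,w]\in\mathfrak g$ for $w\in\mathfrak g$. In the Riemannian $L^2$ inner product on vector fields, decompose $z=w_0+z_\perp$ with $w_0\in\mathfrak g$ and $z_\perp\perp\mathfrak g$. The Lie derivative along a Killing field is skew-symmetric for this inner product. Hence, for $w,w'\in\mathfrak g$,
\[
\langle[w,z_\perp],w'\rangle=-\langle z_\perp,[w,w']\rangle=0 .
\]
Since also $[w,z_\perp]\in\mathfrak g$, this bracket vanishes. Thus $[L,w]=[w_0,w]$ on $\mathfrak g$. If $w_0\ne0$, then $w_0$ is a continuous symmetry. Otherwise every nonzero element of $\mathfrak g$ is one.

\textit{(iii) Necessity.}
The flow of a continuous symmetry preserves $L$ and hence the metric $a^{-1}$. The isometry group is a compact Lie group acting smoothly \citep{ms}. The closure of the flow is therefore a torus of positive dimension whose elements preserve $L$. This torus contains a circle, so there is a continuous symmetry $w$ whose time-$T$ flow is the identity. Then $e^{T(L+w)}=e^{TL}e^{Tw}=e^{TL}$.
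\end{proof}

\subsection{Proof of Corollary~\ref{cor:clock}}

\begin{proof}
Rescale so that $\tilde L=L$. The function $\varphi-\tilde\varphi$ is bounded and analytic in the left half-plane, and it vanishes at every eigenvalue of $L$. By Eq.~\eqref{eq:keldysh}, the nonzero eigenvalues satisfy $|\lambda_j|\asymp|\re\lambda_j|\asymp j^{2/d}$. Since $d\ge2$ and the multiplicities are bounded, the sum of $|\re\lambda|/(1+|\lambda|^2)$ over distinct eigenvalues diverges. The Blaschke condition fails, so $\varphi=\tilde\varphi$ and $\nu=\tilde\nu$.
\end{proof}

\section{Proofs for Section~\ref{sec:estimation}}\label{app:estimation}

We use standard parabolic estimates \citep{friedman,aronson}. They hold uniformly over uniformly elliptic generators on $\mathbb T^d$ with coefficients bounded in $C^s$, and over $t$ in a compact subset of $(0,\infty)$. The transition densities satisfy
\begin{equation}\label{eq:parabolic}
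c\le p_t(x,y)\le C,\qquad \|p_t(\cdot,y)\|_{C^{s+2}}\le C,\qquad \|p_t(x,\cdot)\|_{C^1}\le C .
\end{equation}
In particular, $c\le\pi\le C$, and $P_t$ is bounded from $L^2$ to $C^{s+2}$. The lower bound also gives a number $\varrho<1$ by which every observed transition contracts both total variation distances and mean-zero functions in $L^2(\pi)$.

\subsection{Uniform stability of the moment conditions}

We solve for the coefficients pointwise, using finitely many functions with nondegenerate derivatives, as do \citet{alberti}. Here these functions must lie in the range of $Q$, which need not be dense. The next lemma handles this by an entire-function argument in the tradition of the moment method \citep{fr}. The facts about entire functions that it uses can be found in \citet{levin}.

\begin{lemma}[Derivatives of the range of $Q$]\label{lem:jets}
Let $L$ be a smooth generator on $\mathbb T^d$, let $\nu$ be supported in $[\tau_-,\tau_+]$, and let $Q=Q_{L,\nu}$. Suppose the functional $\ell(u)=\alpha_0:\nabla^2u(x_0)+\beta_0\cdot\nabla u(x_0)$ vanishes on $Qe_k$ for every $k$. Then $\ell=0$.
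\end{lemma}

\begin{proof}
\textit{Step 1: The zeros of $\varphi$ in $\mathcal P$ are sparse.}
The function $\varphi$ is entire of exponential type, and $\varphi(0)=1$. Put $h=\kappa\sqrt{2R}$. The part of $\mathcal P$ with $R\le r\le2R$ is covered by the discs of radius $2h$ centered at $-(R+jh)$, $j\ge0$. Apply Lemma~\ref{lem:laplace}(ii) with $6h$ in place of $h$, and sum over $j$. For large $R$, this part contains at most
\[
72h\,\big(m(R-6h)-m(\infty)\big)=o(\sqrt R)
\]
zeros. Summing over dyadic scales shows that $o(\sqrt R)$ of the zeros $z_j\in\mathcal P$ have modulus at most $R$. The product $\Xi(\lambda)=\prod_j(1-\lambda/z_j)$ is therefore entire and satisfies
\begin{equation}\label{eq:minimal}
|\Xi(\lambda)|\le C_\varepsilon\exp(\varepsilon|\lambda|^{1/2})\qquad\text{for every }\varepsilon>0 .
\end{equation}

\textit{Step 2: Remove the poles of a resolvent.}
By continuity, $\ell\circ Q=0$ on smooth functions. For smooth $f$, put $\Phi(\lambda)=\ell((\lambda-L)^{-1}f)$. Then
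\[
\varphi(\lambda)\Phi(\lambda)=\ell\big((\varphi(\lambda)-Q)(\lambda-L)^{-1}f\big)=\int\!\!\int_0^te^{(t-r)\lambda}\,\ell(P_rf)\,dr\,\nu(dt).
\]
The right-hand side is entire of exponential type. Every pole of $\Phi$ lies in $\mathcal P$, and it is a zero of $\varphi$ of at least the same order. Hence $\Xi\Phi$ is entire. As a quotient of entire functions of order at most one, it has order at most one.

The numerical range gives $\|(\lambda-L)^{-1}\|\le1/\operatorname{dist}(\lambda,\mathcal P)$. The resolvent commutes with $(1-L)^j$, so the same bound holds on each $H^{2j}$, up to a constant. By Sobolev embedding, $\Phi$ is bounded for large $|\lambda|$ with $|\arg\lambda|\le3\pi/4$. Thus $\Xi\Phi$ satisfies the bound in Eq.~\eqref{eq:minimal} in that sector. In the remaining sector, of opening $\pi/2$, apply the Phragm\'en--Lindel\"of principle to $\Xi\Phi\,e^{-2\varepsilon\sqrt{-\lambda}}$. Since $\varepsilon$ is arbitrary, $\Xi\Phi$ satisfies the bound in Eq.~\eqref{eq:minimal} on all of $\C$.

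\textit{Step 3: Use locality.}
Suppose $f$ vanishes on a coordinate ball $|x-x_0|\le2\rho$. For $\lambda\ge1$, let $u=(\lambda-L)^{-1}f$, so that $|u|\le\|f\|_\infty$. For a small fixed $\gamma>0$, the function
\[
W(x)=\exp\big(\gamma\sqrt\lambda\,(|x-x_0|^2-4\rho^2)\big)
\]
satisfies $LW\le\lambda W$ on the ball and equals one on its boundary. The maximum principle gives $|u|\le\|f\|_\infty W$ there. Also, $u$ is bounded in $C^3$ uniformly in $\lambda\ge1$, by the resolvent bound. Interpolation on $|x-x_0|\le\rho$ yields $|\Phi(\lambda)|\le Ce^{-c\sqrt\lambda}$.

Consequently, $z\mapsto(\Xi\Phi)(z^2)$ is entire of exponential type zero and tends to zero along the real axis. Such a function vanishes identically. Since $\Phi$ is the Laplace transform of $t\mapsto\ell(P_tf)$, we obtain $\ell(P_tf)=0$ for all $t$.

For $t>0$, the functional $\ell\circ P_t$ is bounded on $L^2$. Smooth functions vanishing near $x_0$ are dense in $L^2$, so $\ell\circ P_t=0$. Letting $t\to0$ on smooth functions gives $\ell=0$.
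\end{proof}

\begin{lemma}[Uniform stability]\label{lem:stability}
Suppose $L_*$ has no second-order symmetry. There are $\delta>0$ and $J,C<\infty$ with the following property. For every $L\in\mathcal L_\delta$, every gap law $\nu$ on $[\tau_-,\tau_+]$, and every $\theta\in L^2$ with $\int\tr\alpha\,dx=0$,
\[
\|\theta\|_2\le C\sum_{|k|\le J}\|D_\theta Q_{L,\nu}e_k-Q_{L,\nu}D_\theta e_k\|_2 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $L_j\in\mathcal L_{1/j}$, gap laws $\nu_j$, and fields $\theta_j$ with $\|\theta_j\|_2=1$ and $\int\tr\alpha_j\,dx=0$, such that $Q_j=Q_{L_j,\nu_j}$ satisfies
\begin{equation}\label{eq:contra}
\|D_{\theta_j}Q_je_k-Q_jD_{\theta_j}e_k\|_2\longrightarrow0\qquad\text{for every }k .
\end{equation}
Along a subsequence, $\nu_j\to\nu$ weakly and $\theta_j\rightharpoonup\theta$ in $L^2$. Put $Q=Q_{L_*,\nu}$.

For smooth $f$, Duhamel's formula gives $\|e^{tL_j}f-e^{tL_*}f\|_\infty\le C_f/j$ for $t\le\tau_+$. Hence $Q_jf\to Qf$ pointwise. By Eq.~\eqref{eq:parabolic} and the Arzel\`a--Ascoli theorem, the kernels of $Q_j$ converge uniformly to that of $Q$, and $Q_je_k\to Qe_k$ in $C^2$. As $Q$ is compact, $Q_jD_{\theta_j}e_k\to QD_\theta e_k$ strongly. Equation~\eqref{eq:contra} therefore gives
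\begin{equation}\label{eq:strong}
D_{\theta_j}Qe_k\longrightarrow QD_\theta e_k\quad\text{in }L^2 .
\end{equation}

For a finite $J_0$, write $(D_{\theta_j}Qe_k(x))_{|k|\le J_0}=\Gamma(x)\theta_j(x)$, where $\Gamma$ is a smooth matrix field. By Lemma~\ref{lem:jets} and compactness of the torus, we can choose $J_0$ so that $\Gamma(x)$ is injective for every $x$. It then has a smooth left inverse. Equation~\eqref{eq:strong} shows that $\theta_j\to\theta$ strongly, so $\|\theta\|_2=1$. It also shows that $\theta$ is smooth, because $Q$ maps $L^2$ into $C^\infty$.

Finally, $D_\theta Qe_k=QD_\theta e_k$ for every $k$, so $D_\theta\in\mathcal C(Q)$. Theorem~\ref{thm:moments} gives $D_\theta\in\R L_*$. The constraint $\int\tr\alpha\,dx=0$ forces $\theta=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(i)}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:stability}. Let $Q=n^{-1}\sum_iP_{t_i-t_{i-1}}$ and $N=(2K+1)^d$. All constants below are uniform in $L$ and in the schedule.

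\textit{Step 1: Approximation error.}
Let $Q_Kg$ be the $L^2(\pi)$ projection of $Qg$ onto $\mathcal T_K$. Equation~\eqref{eq:parabolic} gives $\|Qg\|_{C^{s+2}}\le C\|g\|_2$. A de la Vall\'ee Poussin mean in $\mathcal T_K$ thus approximates $Qg$ to within $CK^{-s-2}\|g\|_2$ uniformly, and to within $CK^{-s}\|g\|_2$ in $C^2$. Comparing $Q_Kg$ with this mean, and using $\|u\|_{H^2}\le CK^2\|u\|_2$ on $\mathcal T_K$, gives
\begin{equation}\label{eq:bias}
\|Q_Kg-Qg\|_{H^2}\le CK^{-s}\|g\|_2 .
\end{equation}

\textit{Step 2: Sampling error.}
Let $\mathbf e$ and $\mathbf e'$ be the vectors of basis functions of $\mathcal T_K$ and $\mathcal T_{2K}$. Their squared lengths are $O(N)$. Define
\[
\hat G_0=\frac1n\sum_i\mathbf e(X_{i-1})\mathbf e(X_{i-1})^\top,\qquad
\hat G_1=\frac1n\sum_i\mathbf e(X_{i-1})\mathbf e'(X_i)^\top,
\]
with expectations $G_0$ and $G_1$. Then $G_0\succeq cI$ and $\|G_1\|\le C$. By stationarity, $Q_K$ has matrix $G_0^{-1}G_1$ on $\mathcal T_{2K}$. When $\hat G_0$ is invertible, $\hat Q$ has matrix $\hat G_0^{-1}\hat G_1$.

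Each summand $Z$ in either sum satisfies $\|Z\|\le CN$ and $\|\E ZZ^\top\|+\|\E Z^\top Z\|\le CN$. Split the indices into $q=\lceil C\log n\rceil$ residue classes. Within each class, the joint law of the pairs $(X_{i-1},X_i)$ is within total variation $n\varrho^{q-1}\le n^{-2}$ of the product of its marginals. Apply the rectangular matrix Bernstein inequality \citep[Theorem~1.6]{tropp} in each class and sum. This gives an event $\Omega$ of probability at least $1-C/n$ on which
\[
\|\hat G_0-G_0\|+\|\hat G_1-G_1\|\le C\log n\,\sqrt{N/n}.
\]
For large $n$, it follows that on $\Omega$
\begin{equation}\label{eq:op}
\|\hat G_0^{-1}\|\le C,\qquad \|\hat Q-Q_K\|_{\mathcal T_{2K}\to L^2}\le C\log n\,\sqrt{N/n}\le CK^{-s}.
\end{equation}

For a fixed $g\in\mathcal T_{2K}$, the coefficient vector of $\hat Qg-Q_Kg$ on $\Omega$ is $\hat G_0^{-1}U$, where
\[
U=\frac1n\sum_i\mathbf e(X_{i-1})\big(g(X_i)-Q_Kg(X_{i-1})\big).
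\]
We have $\E U=0$. Each summand has second moment at most $CN\|g\|_2^2$. The correlation between functions of the $i$th and $j$th pairs is at most $\varrho^{j-i-1}$ for $j>i$. Hence $\E|U|^2\le CN\|g\|_2^2/n$. Together with Eq.~\eqref{eq:bias}, this gives
\begin{equation}\label{eq:h2}
\E\big[\mathbf 1_\Omega\|(\hat Q-Q)e_k\|_{H^2}^2\big]\le C\big(K^4N/n+K^{-2s}\big)\le CK^{-2s}\qquad(|k|\le K).
\end{equation}

\textit{Step 3: Invert the moment conditions.}
Let $\hat{\mathcal J}(\theta)$ be the square root of the objective in Eq.~\eqref{eq:estimator}. Let $\mathcal J$ be the same seminorm with $Q$ in place of $\hat Q$, and note that $\mathcal J(\theta_L)=0$.

By Bernstein's inequality for derivatives, applied in each coordinate, an element of $\mathcal T_K$ is bounded by $2^d$ times its largest absolute value on the grid. So $\Theta_K$ is uniformly bounded in $L^\infty$, and
\[
\epsilon_n:=\sup_{\Theta_K}|\hat{\mathcal J}-\mathcal J|\le C\Big(\sum_{|k|\le K}2^{-|k|}\|(\hat Q-Q)e_k\|_{H^2}^2\Big)^{1/2}+C\|\hat Q-Q\|_{\mathcal T_{2K}\to L^2}.
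\]
Equations~\eqref{eq:bias}--\eqref{eq:h2} give $\E[\mathbf 1_\Omega\epsilon_n^2]\le CK^{-2s}$.

Let $\theta_K$ be a de la Vall\'ee Poussin mean of $\theta_L$ with entries in $\mathcal T_K$. It has the same integral as $\theta_L$, and $\|\theta_K-\theta_L\|_\infty\le CK^{-s}$. Thus $\theta_K\in\Theta_K$ for large $n$, and $\mathcal J(\theta_K)\le CK^{-s}$. Once $K\ge J$, Lemma~\ref{lem:stability} and the optimality of $\hat\theta$ give
\[
\|\hat\theta-\theta_L\|_2\le C\mathcal J(\hat\theta)\le C\big(\mathcal J(\theta_K)+2\epsilon_n\big).
\]
Off $\Omega$ the loss is bounded. The risk is therefore at most $C(K^{-2s}+n^{-1})$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(ii)}

As in \citet{ghr} and \citet{nickl}, we perturb the generator while keeping the stationary density fixed, and bound the information distance by a weak norm of the perturbation. Our perturbations are weighted-solenoidal drifts.

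\begin{proof}
Put $T=\tau_-$, and let $\pi$ be the stationary density of $L_*$. Fix a nonzero $F_0\in C_c^\infty((0,1)^d)$. For $\epsilon\in\{0,1\}^{K^d}$ and a small constant $\gamma>0$, define
\[
F=\gamma K^{-s-2}\sum_{z\in\{0,\dots,K-1\}^d}\epsilon_zF_0(Kx-z),\qquad
w_\epsilon=\pi^{-1}\big(-\partial_1\partial_2F,\ \partial_1^2F,\ 0,\dots,0\big).
\]
Then $\nabla\cdot(\pi w_\epsilon)=0$ and $\|w_\epsilon\|_{C^s}\le C\gamma$. For small $\gamma$, the generator $L_\epsilon=L_*+w_\epsilon$ lies in $\mathcal L_\delta$ and has stationary density $\pi$. Its adjoint in $L^2(\pi)$ is $L_*^*-w_\epsilon$, to which Eq.~\eqref{eq:parabolic} also applies.

For real $f,g$, two integrations by parts give
\[
\mathcal B(f,g):=\int(w_\epsilon\cdot\nabla f)\,g\,\pi\,dx=\int F\,\partial_1(\partial_2f\,\partial_1g-\partial_1f\,\partial_2g)\,dx .
\]
This form is antisymmetric, and $|\mathcal B(f,g)|\le C\|F\|_2\|f\|_{C^2}\|g\|_{H^2}$. For smooth $f,g$, Duhamel's formula reads
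\[
\langle(e^{TL_\epsilon}-e^{TL_*})f,g\rangle_\pi=\int_0^T\mathcal B\big(e^{rL_*}f,\ e^{(T-r)L_\epsilon^*}g\big)\,dr .
\]

Consider the half $r\ge T/2$. Put $u_r=e^{rL_*}f$ and $g_r=\int_r^Te^{(T-t)L_\epsilon^*}g\,dt$. Parabolic smoothing gives
\[
\|u_r\|_{C^2}+\|\partial_ru_r\|_{C^2}\le C\|e^{TL_*/4}f\|_2 .
\]
Since $L_\epsilon^*g_r=(e^{(T-r)L_\epsilon^*}-1)g$, elliptic regularity gives $\|g_r\|_{H^2}\le C\|g\|_2$. After integration by parts in $r$, this half of the integral equals
\[
\mathcal B(u_{T/2},g_{T/2})+\int_{T/2}^T\mathcal B(\partial_ru_r,g_r)\,dr .
\]
Its absolute value is at most $C\|F\|_2\|e^{TL_*/4}f\|_2\|g\|_2$. The operator $e^{TL_*/4}$ is Hilbert--Schmidt, so this half defines an operator of Hilbert--Schmidt norm at most $C\|F\|_2$. The half $r\le T/2$ is treated in the same way, with $(f,L_*)$ and $(g,L_\epsilon^*)$ interchanged. Therefore
\[
\|e^{TL_\epsilon}-e^{TL_*}\|_{\HS}\le C\|F\|_2\le C\gamma K^{-s-2}.
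\]

Let $\mathbb P_\epsilon$ be the law of the observations under $L_\epsilon$. The initial laws agree, and the transition densities are bounded below. The chain rule and the $\chi^2$ bound for relative entropy give
\[
\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_0)\le Cn\|e^{TL_\epsilon}-e^{TL_*}\|_{\HS}^2\le C\gamma^2nK^{-2s-4}\le C\gamma^2K^d .
\]
By the Varshamov--Gilbert bound, there are at least $2^{K^d/8}$ vectors $\epsilon$, including zero, at pairwise Hamming distance at least $K^d/8$. The bumps have disjoint supports, so the corresponding drifts are separated by at least $c\gamma K^{-s}$ in $L^2$. For small $\gamma$, Fano's method \citep[Theorem~2.5]{tsybakov} bounds the minimax squared risk below by a constant times $K^{-2s}$.
\end{proof}

\end{document}
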